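# Constant cone models of Lipschitz variable preferences for strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Variable domination structures are meant to describe preferences that no constant convex cone can describe. This paper examines whether that distinction survives a change of criteria. The cones considered are closed, convex and pointed, contain the Pareto cone, and vary in a locally Lipschitz manner. The problems considered have their outcomes in a given compact region and a given modulus $\sigma>0$ of strong convexity. Three properties are shown to be equivalent: (i) for every region and modulus, some closed transitive preference produces the nondominated sets; (ii) no path of improvements leaves the cone of preferred directions at its starting point; (iii) for every region and modulus, one constant convex cone applied to finitely many polynomial criteria produces exactly the nondominated sets. For $m$ original criteria, $O(\sigma^{-m})$ new criteria suffice as $\sigma\to0$. For $m\ge4$, an exponent proportional to $m$ is necessary, and the result fails for merely convex problems or Hölder continuous cones. Engau's ideal-symmetric cones have all three properties away from the partially ideal outcomes.

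**Keywords** Multicriteria optimization · Variable domination structures · Constant convex cones · Transitive preferences · Polynomial criteria

## 1 Introduction

Since the work of Yu (1974), preferences in multicriteria optimization have commonly been described by cones of dominated directions. A constant convex cone induces a transitive relation and admits scalarizations whose parameters can be fixed in advance. It also prescribes the same tradeoffs at every outcome.

Engau (2008) exhibits natural preferences that are excluded for this reason. He proposes a variable structure whose cones are symmetric about the direction to the ideal point, and asks which other preference assumptions lead to useful variable models. He also observes a cost of variability: whether a weighting vector is admissible depends on the solution that it is supposed to find. Variable structures have since received a theory of their own (Eichfelder 2011, 2014; see also Chen and Yang 2002), in which a recurring difficulty is that dominance is not transitive.

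The limitations of constant cones, however, refer to a fixed list of criteria. Equitable dominance is variable in the original criteria but becomes Pareto dominance for their cumulative ordered sums (Kostreva and Ogryczak 1999; Baatar and Wiecek 2006). Two general results point in the same direction. First, closed preorders on compact metric spaces, and the stable reachability relations of cone fields, can be described by families of value functions (Evren and Ok 2011; Bernard and Suhr 2018). These families are infinite in general. Second, the light cones of a smooth stably causal spacetime are induced by a constant cone in a space of higher dimension (Müller and Sánchez 2011). Such an embedding preserves directions at each point, but it may create new comparisons between points and so change nondominated sets.

The objective of this paper is to decide when finitely many new criteria and one constant convex cone reproduce the nondominated sets of a variable structure exactly, for a whole class of problems at once. The answer is complete for locally Lipschitz structures of closed, convex and pointed cones that contain the Pareto cone, and for the classes of problems with a given compact outcome region and a given positive modulus of strong convexity. It is clearly necessary that the nondominated sets in each class come from some closed transitive preference. The main result shows that this is also sufficient, and that both properties are equivalent to a condition on improving paths. On these problems, therefore, a variable structure either contradicts every closed transitive preference or is a constant cone model in polynomial criteria.

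If the path condition holds with a quadratic margin, one model gives the weakly nondominated sets of all convex problems in the region. This is the case for Engau's cones with parameter $0<\gamma<1$, on regions without partially ideal outcomes, even though their dominance relation has cycles.

The main difficulty is exactness. Compactness gives finitely many criteria that handle all pairs of outcomes at a given minimum distance, but no bound as that distance tends to zero. The proof constructs a separating value function at the scale of each pair and converts it into a monotone polynomial whose degree does not depend on the scale.

Section 2 fixes the terminology. Section 3 states the assumptions and proves that the path condition is necessary, and Sect. 4 constructs the constant cone models. Section 5 treats ideal-symmetric cones and proves the lower bounds, and Sect. 6 concludes.

## 2 Terminology and definitions

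Let $m\ge2$, let $B$ be the closed Euclidean unit ball of $\mathbb R^m$, and let $e=(1,\dots,1)$. The Pareto cone is $\mathbb R^m_{\geqq}=\{d:d\geqq0\}$, and the dual of a cone $K$ is $K^+=\{v:\langle v,d\rangle\ge0\text{ for all }d\in K\}$. A *convex body* is a compact convex set with nonempty interior. Throughout, $U\subset\mathbb R^m$ is open and convex, $\mathcal D=\{D(y):y\in U\}$ is a family of cones, and all criteria are minimized.

**Definition 1** The *nondominated* and *weakly nondominated* sets of $Y\subset U$ are
$$\mathrm N(Y,\mathcal D)=\{y\in Y:(y-D(y))\cap Y\subset\{y\}\},$$
$$\mathrm N_w(Y,\mathcal D)=\{y\in Y:(y-\operatorname{int}D(y))\cap Y=\emptyset\}.$$
For a constant cone $K$, the first set is written $\mathrm N(Y,K)$.

This is the convention of Engau (2008). The same outcomes are called minimal and weakly minimal by Eichfelder (2014).

**Definition 2** A set $Y\subset\mathbb R^m$ has *modulus* $\sigma\ge0$ if, for all $x,y\in Y$ and $0\le\lambda\le1$, there is $y^\lambda\in Y$ with
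$$y^\lambda\leqq(1-\lambda)y+\lambda x-\sigma\lambda(1-\lambda)\|x-y\|^2e. \tag{1}$$
For a convex body $\Omega\subset U$, the class of nonempty compact subsets of $\Omega$ with modulus $\sigma$ is denoted by $\mathcal Y_\sigma(\Omega)$.

*Remark 1* Modulus $0$ means that $Y+\mathbb R^m_{\geqq}$ is convex. Positive moduli arise from strongly convex programs. If $X$ is a convex subset of a Euclidean space, $F:X\to\mathbb R^m$ is $M$-Lipschitz, and every $F_i-\mu\|\cdot\|^2$ is convex, then $F(X)$ has modulus $\mu/M^2$. Also, a ball of radius $r$ has modulus $1/(2r\sqrt m)$, because $(1-\lambda)y+\lambda x$ has distance at least $\lambda(1-\lambda)\|x-y\|^2/(2r)$ from its boundary.

A *closed preorder* on $\Omega$ is a reflexive and transitive relation $\preceq$ with closed graph. An outcome $y\in Y$ is *minimal* in $Y$ if $x\in Y$ and $x\preceq y$ imply $y\preceq x$.

**Definition 3** Let $\Omega\subset U$ be a convex body and $\sigma\ge0$.

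(i) A closed preorder on $\Omega$ *rationalizes* $\mathcal D$ on $\mathcal Y_\sigma(\Omega)$ if its minimal outcomes in every $Y\in\mathcal Y_\sigma(\Omega)$ form the set $\mathrm N_w(Y,\mathcal D)$.

(ii) A *constant cone model* of $\mathcal D$ on $\mathcal Y_\sigma(\Omega)$ with $n$ criteria consists of a continuous map $\Phi:\Omega\to\mathbb R^n$ and a closed, convex and pointed cone $K\subset\mathbb R^n$ such that
$$\mathrm N_w(Y,\mathcal D)=\{y\in Y:\Phi(y)\in\mathrm N(\Phi(Y),K)\}\quad\text{for all }Y\in\mathcal Y_\sigma(\Omega). \tag{2}$$

*Remark 2* Neither $\Phi$ nor $K$ may depend on $Y$. Every constant cone model gives a rationalizing preorder, in which $x\preceq y$ means $\Phi(y)-\Phi(x)\in K$. For $\sigma>0$, Lemma 1 below shows that $\mathrm N_w(Y,\mathcal D)$ is the nondominated set itself.

## 3 Preference and model assumptions

The first assumption comprises the local preference and monotonicity assumptions of Engau (2008), together with closedness and pointedness.

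**Assumption 1** (*Monotone local preferences*) Every $D(y)$ is a closed, convex and pointed cone that contains $\mathbb R^m_{\geqq}$.

The set $W(y)=\{w\in D(y)^+:\langle w,e\rangle=1\}$ of weights at $y$ is then a nonempty compact subset of the unit simplex. The cones are described by the scalarizing function of Gerth and Weidner (1990) and Chen and Yang (2002),
$$\varphi(y,d)=\min_{w\in W(y)}\langle w,d\rangle=\max\{t:d-te\in D(y)\}.$$
As a function of $d$, it is concave, positively homogeneous, componentwise nondecreasing and $1$-Lipschitz, and $\varphi(y,d+te)=\varphi(y,d)+t$. It is nonnegative exactly on $D(y)$ and positive exactly on $\operatorname{int}D(y)$.

**Assumption 2** (*Lipschitz variation*) For every compact subset of $U$ there is $L>0$ such that, for all $x,y$ in this subset and all $d\in\mathbb R^m$,
$$|\varphi(x,d)-\varphi(y,d)|\le L\|x-y\|\|d\|.$$

Equivalently, $W$ is locally Lipschitz in the Hausdorff distance. The cones need not be smooth or strictly convex.

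**Definition 4** An *improving path* is a continuous, piecewise $C^1$ curve $c:[0,\ell]\to U$ with $\varphi(c(t),-c'(t))>0$ for all $t$. For $\delta\ge0$, a *$\delta$-path* is a continuous, piecewise $C^1$ curve of unit speed with $\varphi(c(t),-c'(t))>-\delta$ for all $t$. At breakpoints the inequalities apply to both one-sided derivatives. A single point counts as a path of length zero.

Up to parametrization, the improving paths are the $0$-paths. The last assumption says that a succession of small improvements is still an improvement when judged from its starting point.

**Assumption 3** (*Path consistency*) There is $\kappa\ge0$, called the *margin*, such that
$$\varphi(y,y-x)\ge\kappa\|x-y\|^2$$
whenever an improving path leads from $y$ to $x$.

Since $\kappa=0$ is allowed, the assumption itself only requires that $y-x\in D(y)$. It does not follow from the other two.

*Example 1* Let $U=\{y\in\mathbb R^2:y_1>0\}$ and $D(y)=\{d:d_1\ge0,\ d_1+y_1d_2\ge0\}$. The path $c(t)=(\exp(-t),\,0.9t)$ is improving, but $c(0)-c(2)\notin D(c(0))$.

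**Lemma 1** *Let Assumption 1 hold, let $Y\subset U$ have modulus $\sigma$, and let $y\in Y$. Then $y\in\mathrm N_w(Y,\mathcal D)$ if and only if*
$$\varphi(y,y-x)\le-\sigma\|x-y\|^2\quad\text{for all }x\in Y.$$
*In particular, $\mathrm N_w(Y,\mathcal D)=\mathrm N(Y,\mathcal D)$ if $\sigma>0$.*

*Proof* If $y$ is weakly nondominated, then (1) gives
$$0\ge\varphi(y,y-y^\lambda)\ge\lambda\varphi(y,y-x)+\sigma\lambda(1-\lambda)\|x-y\|^2 .$$
Divide by $\lambda$ and let $\lambda\to0$. The remaining claims follow from the description of $D(y)$ and its interior by $\varphi$. □

The next lemma confines any rationalizing preorder from both sides. Its first part uses the nearest point argument of Bony (1969).

**Lemma 2** *Let Assumption 1 hold, let $\varphi$ be continuous, and let $\preceq$ rationalize $\mathcal D$ on $\mathcal Y_\sigma(\Omega)$.*

(i) *If an improving path in $\operatorname{int}\Omega$ leads from $y$ to $x$, then $x\preceq y$.*

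(ii) *If $x,\ y,\ x-be,\ y-be\in\operatorname{int}\Omega$ and $4m\sigma\|x-y\|^2<b<-\varphi(y,y-x)$, then $x\not\preceq y$.*

*Proof* (i) Let $c$ be the path. The set $Z=\{p\in\Omega:p\preceq y\}$ is compact, and $\Delta(t)=\operatorname{dist}(c(t),Z)$ is Lipschitz with $\Delta(0)=0$. Choose $r>0$ so small that all balls of radius at most $r$ have modulus $\sigma$, that $c(t)+rB\subset\Omega$ for all $t$, and that $\varphi(p,-c'(t))>0$ whenever $p\in c(t)+rB$.

Suppose that $0<\Delta(t)\le r$, and let $p\in Z$ be nearest to $c(t)$. The ball $Y$ with diameter $[p,c(t)]$ meets $Z$ only in $p$. By transitivity, $p$ is minimal in $Y$, so $p\in\mathrm N_w(Y,\mathcal D)$. Hence $p+sc'(t)\notin Y$ for all $s>0$, which means that $\langle c(t)-p,c'(t)\rangle\le0$. It follows that $\Delta'(t)\le0$ for almost all $t$ with $0<\Delta(t)\le r$. Thus $\Delta$ vanishes identically, and $x\in Z$.

(ii) Suppose that $x\preceq y$. The center of a ball is not weakly nondominated in it, so there are points $x'$ arbitrarily close to $x$ with $x'\preceq x$ and $x\not\preceq x'$. The hypotheses are open conditions on $x$. After replacing $x$ by such a point, it can therefore be assumed that $x\preceq y$ and $y\not\preceq x$. Consider
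$$F(\lambda)=(1-\lambda)y+\lambda x-b\lambda(1-\lambda)e,\qquad Y=F([0,1])\subset\Omega .$$
Since $b<\|x-y\|$, the map $F$ is $2\sqrt m\|x-y\|$-Lipschitz, and Remark 1 with $\mu=b$ gives $Y\in\mathcal Y_\sigma(\Omega)$. Moreover,
$$\varphi(y,y-F(\lambda))=\lambda\varphi(y,y-x)+b\lambda(1-\lambda)\le0 .$$
So $y$ is weakly nondominated but not minimal in $Y$, a contradiction. □

**Proposition 1** *Let Assumptions 1 and 2 hold. If $\mathcal D$ can be rationalized on $\mathcal Y_\sigma(\Omega)$ for every convex body $\Omega\subset U$ and every $\sigma>0$, then Assumption 3 holds.*

*Proof* Suppose that an improving path leads from $y$ to $x$ and that $\varphi(y,y-x)<0$. Choose $\Omega$ with the path in its interior, then $b>0$ sufficiently small, and then $\sigma>0$ sufficiently small. Both parts of Lemma 2 apply and contradict each other. □

## 4 Characterization of structures with a constant cone model

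The criteria of the model are obtained from polynomials of the following kind.

**Definition 5** A polynomial $f$ is *monotone* on $\Omega$ if $\langle\nabla f(p),d\rangle\ge0$ for all $p\in\Omega$ and $d\in D(p)$.

**Notation 1** Up to and including Theorem 1, Assumptions 1–3 hold with margin $\kappa$, and a convex body $\Omega\subset U$ is fixed. Choose $\rho>0$ such that the sets $\Omega_i=\Omega+i\rho B$, $i=1,2,3$, lie in $U$, and let $L$ be the constant of Assumption 2 for $\Omega_3$. All constants may depend on $\mathcal D$, $\Omega$ and $\kappa$.

The first lemma extends path consistency to $\delta$-paths, by a Gronwall estimate of the kind used for differential inclusions (Filippov 1967).

**Lemma 3** *For every $\Lambda>0$ there are $C_\Lambda,\delta_\Lambda>0$ such that every $\delta$-path in $\Omega_2$ from $y$ to $x$, with $0\le\delta\le\delta_\Lambda$ and length $\ell\le\Lambda$, satisfies*
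$$\varphi(y,y-x)\ge\kappa\|x-y\|^2-C_\Lambda\delta\ell .$$

*Proof* Let $c$ be the path, and let $\beta$ solve $\beta'=\delta+L\sqrt m\,\beta$ with $\beta(0)=0$. Then $0\le\beta(t)\le\delta t\exp(L\sqrt m\Lambda)$ on $[0,\ell]$. If $\delta_\Lambda$ is small, the curve $\tilde c=c-\beta e$ stays in $\Omega_3$, and
$$\varphi(\tilde c,-\tilde c')=\varphi(\tilde c,-c')+\beta'>-\delta-L\sqrt m\,\beta+\beta'=0 .$$
Thus $\tilde c$ is improving, and Assumption 3 yields
$$\varphi(y,y-x)+\beta(\ell)\ge\kappa\|y-x+\beta(\ell)e\|^2\ge\kappa\|x-y\|^2-2\kappa\sqrt m\,\Lambda\beta(\ell).$$
The bound on $\beta$ completes the proof. □

Path consistency also provides one strictly monotone polynomial. The passage from bounded path lengths to such a function is known for general cone fields (Sullivan 1976; Fathi and Siconolfi 2012; Bernard and Suhr 2018), and a short proof is included.

**Lemma 4** *There is a polynomial $\tau$ with $\langle\nabla\tau(p),d\rangle\ge\|d\|$ for all $p\in\Omega_1$ and $d\in D(p)$.*

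*Proof* Each cone is closed, convex and pointed, $\varphi$ is continuous, and $\Omega_2$ is compact. Hence there are $a>0$ and unit vectors $u_y$, $y\in\Omega_2$, such that
$$p\in\Omega_2,\quad\|p-y\|\le a,\quad\varphi(p,d)\ge-a\|d\|\quad\Longrightarrow\quad\langle u_y,d\rangle\ge a\|d\|. \tag{3}$$
Choose an integer $l$ such that among any $l+1$ points of $\Omega_2$, two have distance at most $a^2/2$. Put $\Lambda=la$, and choose $0<\delta\le\min\{a,\delta_\Lambda\}$ with $C_\Lambda\delta\Lambda\le a^3/2$.

To show that all $\delta$-paths in $\Omega_2$ are shorter than $\Lambda$, suppose that $c$ is one of length $\Lambda$. There are integers $0\le i<j\le l$ such that $y=c(ia)$ and $x=c(ja)$ have distance at most $a^2/2$. Let $p=c(ia+a)$. Integrating (3) along the path from $y$ to $p$ gives $\langle u_y,y-p\rangle\ge a^2$. Thus $d=p-x$ satisfies $\langle u_y,d\rangle\le-a^2/2$, and $\|d\|\ge a^2/2$. Lemma 3, applied between $p$ and $x$, gives $\varphi(p,d)\ge-a^3/2\ge-a\|d\|$. This contradicts (3).

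For $p\in\operatorname{int}\Omega_2$, let $T(p)\le\Lambda$ be the supremum of the lengths of $\delta$-paths in $\operatorname{int}\Omega_2$ that start at $p$. Small translates of such a path are again such paths, so $T$ is lower semicontinuous. Fix $\eta>0$ with $2\eta<\min\{\rho,\delta/L\}$. Let $p\in\Omega_1$, let $d\in D(p)$ be a unit vector, and let $\|u\|\le\eta$ and $0<s\le\eta$. The segment from $p+u+sd$ to $p+u$ is a $\delta$-path in $\operatorname{int}\Omega_2$, so
$$T(p+u+sd)\ge T(p+u)+s .$$
Extend $T$ by zero and convolve it with a smooth probability density supported in $\eta B$. The result has derivative at least $1$ at every such $p$ in every such direction $d$. Approximate it by a polynomial with gradient error at most $1/2$ on $\Omega_1$, and multiply by $2$. □

Let $L_\tau$ be a Lipschitz constant of $\tau$ on $\Omega_1$. A weighted sum with $w\in W(y)$ agrees with the preferences at $y$, but in general not nearby. The next lemma corrects it within distance $2r$ of $y$ by a nonnegative function with slope of order $r$. Penalizing the jumps of a chain is a device from the construction of Lyapunov functions (see Pageault 2009). What matters here is that a penalty of order $r$ is exact.

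**Lemma 5** *For every $R>0$ there is $A>0$ with the following property. Let $y\in\Omega$, $w\in W(y)$, $0<r\le R$ and $S=\Omega_1\cap(y+2rB)$. Then there is an $Ar$-Lipschitz function $h:\mathbb R^m\to\mathbb R$ such that*

(i) *$h(y)=0$ and $h(p)\ge\kappa\|p-y\|^2$ for all $p\in S$;*

(ii) *$\langle w,\cdot\rangle+h$ is nonincreasing along every improving path in $S$.*

*Proof* A *chain* from $p\in S$ is a nonempty finite sequence of improving paths in $S$, the $i$th of which leads from a point $a^i$ to a point $b^i$. Put $b^0=p$, let $b$ be the last endpoint and $\ell$ the total length, and let
$$v=\sum_i(b^i-a^i),\qquad J=\sum_i\|a^i-b^{i-1}\|$$
be the displacement along the paths and the total size of the jumps. Define
$$h(p)=\sup\{\langle w,v\rangle+\kappa\|b-y\|^2-ArJ\},$$
where the supremum is over all chains from $p$.

To show that $h(y)\le0$ for a suitable $A$, consider a chain from $y$. Lemma 4 gives
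$$\ell\le\sum_i\big(\tau(a^i)-\tau(b^i)\big)\le L_\tau(2r+J). \tag{4}$$
Put $\Lambda=3L_\tau R$, and choose $0<\vartheta\le1$ with $\vartheta R\le\min\{\rho,\delta_\Lambda/L\}$.

First let $J\le\vartheta r$, so that $\ell\le3L_\tau r\le\Lambda$. Translate the paths so that they form one continuous curve from $y$ to $y+v$. Each is moved by at most $J$, so this curve is an $LJ$-path in $\Omega_2$. By Lemma 3,
$$-\langle w,v\rangle\ge\varphi(y,-v)\ge\kappa\|v\|^2-3C_\Lambda LL_\tau rJ .$$
Since $\|b-y-v\|\le J$ and $\|b-y\|\le2r$, also $\|v\|^2\ge\|b-y\|^2-4rJ$. Hence
$$\langle w,v\rangle+\kappa\|b-y\|^2\le(3C_\Lambda LL_\tau+4\kappa)\,rJ .$$

Now let $J>\vartheta r$. Along each path $c$ of the chain, taken with unit speed, $\langle w,-c'\rangle\ge\varphi(y,-c')\ge-2Lr$. Together with (4), this gives
$$\langle w,v\rangle+\kappa\|b-y\|^2\le2Lr\ell+4\kappa r^2\le\big(2LL_\tau(1+2/\vartheta)+4\kappa/\vartheta\big)\,rJ .$$
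If $A$ is the larger of the two coefficients of $rJ$, then $h(y)\le0$.

Moving the starting point $p$ changes $J$ by at most the distance moved, and changes neither $v$ nor $b$. So $h$ is finite and $Ar$-Lipschitz on $S$. The chain consisting of the single point $p$ gives $h(p)\ge\kappa\|p-y\|^2$, which proves (i). If an improving path in $S$ leads from $p$ to $p'$, then placing it before any chain from $p'$ shows that $h(p)\ge\langle w,p'-p\rangle+h(p')$, which proves (ii). Finally, extend $h$ to $\mathbb R^m$ with the same Lipschitz constant. □

The following proposition is the central step. Its error is quadratic in the distance between the two outcomes, while its degree bound does not involve that distance.

**Proposition 2** *There is $C_0>0$ such that, for all $x,y\in\Omega$ and every integer $q\ge1$, some polynomial $f$ of degree at most $(2q+1)\deg\tau$ is monotone on $\Omega$ and satisfies*
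$$f(y)-f(x)\le\varphi(y,y-x)-\Big(\kappa-\frac{C_0}q\Big)\|x-y\|^2 . \tag{5}$$

*Proof* Let $\tau_1,\dots,\tau_{2m}$ be the polynomials $(\sqrt m+1)\tau(p)\pm\sqrt m\,p_i$, $i=1,\dots,m$. For $p\in\Omega$ and $d\in D(p)$,
$$\langle\nabla\tau_j(p),d\rangle\ge\|d\|\ \text{ for all }j,\qquad\max_j|\tau_j(p)-\tau_j(y)|\ge\|p-y\|. \tag{6}$$
Let $M\ge2$ be twice a common Lipschitz constant of the $\tau_j$ on $\Omega$. Assume that $x\ne y$, and put $r=M\|x-y\|$ and $R=M\operatorname{diam}\Omega$. Choose $w\in W(y)$ with $\langle w,y-x\rangle=\varphi(y,y-x)$, and take $S$, $A$ and $h$ from Lemma 5. Note that $x\in S$. Write $t=t(p)=\|p-y\|/r$, and let $C$ denote constants that are independent of $x$, $y$, $p$ and $q$.

*Step 1: Replacement of $h$ by a polynomial.* Let $\chi$ be a smooth function supported in $\frac12B$ with $L^2$ norm $1$. Let $\hat\chi$ be its unitary Fourier transform, with kernel $(2\pi)^{-m/2}\exp(-i\langle\xi,u\rangle)$. Then $\psi=|\hat\chi|^2$ is a rapidly decreasing probability density. For a unit vector $v$, Plancherel's theorem gives $\|\partial_v^j\hat\chi\|_{L^2}\le2^{-j}$. The Leibniz rule and the Cauchy–Schwarz inequality then give $\|\partial_v^j\psi\|_{L^1}\le1$ for all $j\ge0$.

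Put $\eta=2r/q$ and $\tilde h(p)=\int h(p+\eta u)\psi(u)\,du$. Since $h$ is $Ar$-Lipschitz,
$$|\tilde h-h|\le Cr^2/q,\qquad\|\partial_v^j\nabla\tilde h\|\le Ar\eta^{-j}\quad\text{on }\mathbb R^m. \tag{7}$$
Let $P$ be the Taylor polynomial of $\tilde h$ at $y$ of degree $2q$. Taylor's formula for $\nabla\tilde h$ and the inequality $j!\ge(j/3)^j$ show that, for all $p$,
$$\|\nabla P(p)-\nabla\tilde h(p)\|\le Ar\,\frac{(qt/2)^{2q}}{(2q)!}\le Ar\,t^{2q}. \tag{8}$$
On the segment $[x,y]$, the value of $t$ is at most $1/2$. Hence (7), (8) and Lemma 5 (i) yield
$$P(y)-P(x)\le-\kappa\|x-y\|^2+Cr^2/q . \tag{9}$$

*Step 2: The loss of monotonicity.* Fix $p\in\Omega$ and a unit vector $d\in D(p)$, and let $g=\langle w,\cdot\rangle+h$. At every point $p'$ where $g$ is differentiable, and thus almost everywhere,
$$\langle\nabla g(p'),d\rangle\ge\varphi(y,d)-Ar\ge-Lrt-Ar . \tag{10}$$
If $t\le1$, then also
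$$\langle\nabla g(p'),d\rangle\ge-C\|p'-p\| . \tag{11}$$
For $\|p'-p\|\ge\min\{r,\rho\}$, this follows from (10) because $r\le R$. Otherwise $p'\in\operatorname{int}S$. Short segments from $p'$ in the directions of $-\operatorname{int}D(p')$ are then improving paths in $S$, so Lemma 5 (ii) gives $\nabla g(p')\in D(p')^+$. By Assumption 2, $d+L\|p'-p\|e\in D(p')$. Since $\langle\nabla g(p'),e\rangle\le1+\sqrt mAR$, inequality (11) follows.

Average over $p'=p+\eta u$ with density $\psi(u)$, using (11) if $t\le1$ and (10) if $t>1$. Together with (8), this gives a constant $C_1$, independent of $x$, $y$, $p$, $d$ and $q$, such that
$$\langle w+\nabla P(p),d\rangle\ge-C_1r\Big(\frac1q+t^{2q}\Big). \tag{12}$$

*Step 3: Restoration of monotonicity.* Define
$$f(p)=\langle w,p\rangle+P(p)+\frac{C_1r}{q}\,\tau(p)+\frac{C_1r^2}{2q+1}\sum_{j=1}^{2m}\Big(\frac{\tau_j(p)-\tau_j(y)}r\Big)^{2q+1}.$$
Its degree is at most $(2q+1)\deg\tau$. By Lemma 4 and (6), the derivatives of the last two terms in a unit direction $d\in D(p)$ are at least $C_1r/q$ and $C_1rt^{2q}$, respectively. So (12) shows that $f$ is monotone on all of $\Omega$.

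Finally, $|\tau_j(x)-\tau_j(y)|\le r/2$ by the choice of $M$, and $|\tau(x)-\tau(y)|\le L_\tau r$. The last two terms therefore contribute at most $Cr^2/q$ to $f(y)-f(x)$. With (9) and $r=M\|x-y\|$, this proves (5). □

**Theorem 1** *Let Assumptions 1–3 hold with margin $\kappa\ge0$, and let $\Omega\subset U$ be a convex body. There is $C>0$ such that, for every $\sigma\ge0$ with $\kappa+\sigma>0$, the structure $\mathcal D$ has a constant cone model $(\Phi,K)$ on $\mathcal Y_\sigma(\Omega)$. The cone $K$ has nonempty interior, and the criteria are the $\binom{m+k}m-1$ monomials of degrees $1,\dots,k$, where*
$$k\le C\Big(1+\frac1{\kappa+\sigma}\Big).$$

*Proof* Let $q$ be the least integer greater than $C_0/(\kappa+\sigma)$, and let $k=(2q+1)\deg\tau$. Let $\Phi$ list the monomials, and let $K$ be the closed convex cone generated by the vectors
$$\Phi'(p)d,\qquad p\in\Omega,\quad d\in D(p).$$
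Then $v\in K^+$ if and only if the polynomial $\langle v,\Phi\rangle$ is monotone on $\Omega$. By Lemma 4, the coefficient vector of $\tau-\tau(0)$ is an interior point of $K^+$, so $K$ is pointed. If $f$ and $-f$ are both monotone, then $\nabla f$ vanishes on $\Omega$ and $f$ is constant. So $K^+$ contains no line, and $K$ has nonempty interior.

To verify (2), let $Y\in\mathcal Y_\sigma(\Omega)$ and $y\in Y$. If $\Phi(y)\notin\mathrm N(\Phi(Y),K)$, then $\Phi(y)-\Phi(x)\in K$ for some $x\in Y\setminus\{y\}$. Thus $f(y)\ge f(x)$ for every monotone polynomial of degree at most $k$, and Proposition 2 gives
$$\varphi(y,y-x)\ge(\kappa-C_0/q)\|x-y\|^2>-\sigma\|x-y\|^2 .$$
By Lemma 1, $y\notin\mathrm N_w(Y,\mathcal D)$.

Conversely, let $y-x\in\operatorname{int}D(y)$ for some $x\in Y$. For small $\lambda>0$, the segment from $y$ to $p=(1-\lambda)y+\lambda x$ is improving. The outcome $y^\lambda\in Y$ of (1) satisfies $p-y^\lambda\in\mathbb R^m_{\geqq}$, and this vector belongs to every cone of $\mathcal D$. Integrating $\Phi'$ along the segments $[y^\lambda,p]$ and $[p,y]$ gives $\Phi(y)-\Phi(y^\lambda)\in K$. This vector is nonzero, because $\varphi(y,y-y^\lambda)>0$ and $\Phi$ is injective. Hence $\Phi(y)\notin\mathrm N(\Phi(Y),K)$. □

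*Remark 3* Since $K$ contains a basis of its ambient space, an invertible linear change of the new criteria makes it contain the Pareto cone. The model is then of the constant type that Engau (2008) derives from global preferences and monotonicity.

The main result now follows.

**Theorem 2** *Under Assumptions 1 and 2, the following statements are equivalent.*

(i) *For every convex body $\Omega\subset U$ and every $\sigma>0$, some closed preorder rationalizes $\mathcal D$ on $\mathcal Y_\sigma(\Omega)$.*

(ii) *Every improving path that starts at $y\in U$ stays in $y-D(y)$.*

(iii) *For every convex body $\Omega\subset U$ and every $\sigma>0$, there are a polynomial map $\Phi:\mathbb R^m\to\mathbb R^n$ and a closed, convex and pointed cone $K\subset\mathbb R^n$ such that*
$$\mathrm N(Y,\mathcal D)=\{y\in Y:\Phi(y)\in\mathrm N(\Phi(Y),K)\}\quad\text{for all }Y\in\mathcal Y_\sigma(\Omega).$$

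*In this case, for fixed $\mathcal D$ and $\Omega$, it suffices to take $n=O(\sigma^{-m})$ as $\sigma\to0$.*

*Proof* By Lemma 1, $\mathrm N$ and $\mathrm N_w$ agree on the classes in question. Proposition 1 shows that (i) implies (ii). Theorem 1 with $\kappa=0$ shows that (ii) implies (iii) and gives the bound on $n$. Remark 2 shows that (iii) implies (i). □

In the scalarizations of Engau (2008), the admissible weights and the constraint cone refer to the unknown solution. Theorem 1 removes this dependence.

**Corollary 1** *Let $(\Phi,K)$ be the model of Theorem 1, fix $v\in\operatorname{int}K^+$, and let $Y\in\mathcal Y_\sigma(\Omega)$. An outcome is weakly nondominated, or equivalently nondominated if $\sigma>0$, if and only if for some reference point $p\in Y$ it solves*
$$\text{Minimize }\langle v,\Phi(y)\rangle\text{ subject to }\Phi(p)-\Phi(y)\in K\text{ and }y\in Y .$$

*Proof* By (2), a weakly nondominated outcome is the only feasible point when it is used as reference point. Conversely, if $y$ is feasible and $\Phi(y)-\Phi(x)\in K\setminus\{0\}$ with $x\in Y$, then $x$ is feasible and has a smaller objective value. □

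## 5 Examples

The first example gives two general sources of path consistency.

*Example 2* Let Assumption 1 hold. Suppose that the cones describe the unanimous judgments of a possibly infinite family $\mathcal F$ of differentiable convex value functions,
$$D(y)=\{d:\langle\nabla f(y),d\rangle\ge0\text{ for all }f\in\mathcal F\}. \tag{13}$$
If an improving path leads from $y$ to $x$, then $\langle\nabla f(y),y-x\rangle\ge f(y)-f(x)\ge0$ for all $f\in\mathcal F$. So Assumption 3 holds. It also holds if $\varphi$ is continuous and the relation $y-x\in D(y)$ is transitive, because the endpoints of every sufficiently short piece of an improving path are then in this relation.

Transitivity of dominance is not necessary, as the ideal-symmetric cones show.

*Example 3* Place the ideal point at the origin, let $U=\operatorname{int}\mathbb R^m_{\geqq}$, and write $y_{\min}=\min_iy_i$. For $0<\gamma\le1$, the structure $\mathcal D_\gamma$ of Engau (2008) is given by
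$$D_\gamma(y)=\{d:E(y,d)\ge0\},\qquad E(y,d)=\langle d,y\rangle-\gamma\|d\|y_{\min}.$$
It satisfies Assumption 1 by Proposition 4 of that paper. Its dominance relation has cycles: if $e^1,e^2$ are the first two unit vectors, then $e^1+\frac12e$ and $e^2+\frac12e$ dominate each other.

Since $\sqrt m\,y_{\min}\le\langle e,y\rangle/\sqrt m$, for $t\ge0$ one has
$$(1-1/\sqrt m)\langle e,y\rangle t\le E(y,d+te)-E(y,d)\le2\langle e,y\rangle t . \tag{14}$$
The number $\varphi(y,d)$ is the root of $t\mapsto E(y,d-te)$ and has absolute value at most $\|d\|$. Also $|E(x,d)-E(y,d)|\le2\|x-y\|\|d\|$. The first inequality in (14) therefore gives Assumption 2.

Let $c$ be an improving path of unit speed from $y$ to $x$, and let $d=y-x$. Its length is at least $\|d\|$, and
$$-\langle c(t),c'(t)\rangle\ge\gamma c(t)_{\min}\ge\gamma\max\{y_{\min}-t,0\}.$$
Integration gives
$$\langle d,y\rangle-\tfrac12\|d\|^2=\tfrac12(\|y\|^2-\|x\|^2)\ge\gamma\big(y_{\min}\|d\|-\tfrac12\|d\|^2\big).$$
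Thus $E(y,d)\ge\frac12(1-\gamma)\|d\|^2$, and the second inequality in (14) yields
$$\varphi(y,y-x)\ge\frac{1-\gamma}{4\langle e,y\rangle}\|x-y\|^2 .$$
So Assumption 3 holds. If $\gamma<1$, it holds with positive margin on every bounded open convex subset of $U$.

Theorem 1, applied on such a subset containing $\Omega$, gives the following.

**Corollary 2** *Let $\Omega\subset\operatorname{int}\mathbb R^m_{\geqq}$ be a convex body. If $0<\gamma<1$, then one constant convex cone and finitely many polynomial criteria produce $\mathrm N_w(Y,\mathcal D_\gamma)$ for every compact $Y\subset\Omega$ with $Y+\mathbb R^m_{\geqq}$ convex. If $\gamma=1$, such a model exists on $\mathcal Y_\sigma(\Omega)$ for every $\sigma>0$.*

*Remark 4* A compact set $Y$ whose ideal point is exactly the origin meets the boundary of the orthant. If $Y+\mathbb R^m_{\geqq}$ is convex and $\gamma<1$, the corollary still applies to $Y'=(Y+\mathbb R^m_{\geqq})\cap\Omega$. By convexity and monotonicity, a point of $Y\cap\operatorname{int}\Omega$ is weakly nondominated in $Y$ if and only if it is so in $Y'$.

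The final result shows the limits of Theorem 1, even when arbitrary continuous criteria are allowed. It uses the following theorem of Alon et al. (1985): for every sufficiently large $l$, there is an $l\times l$ matrix of signs $\pm1$ such that every real matrix with these strict signs has rank at least $l/32$.

**Theorem 3** *Let $m\ge4$, $a=\lfloor m/2\rfloor-1$ and $U=\mathbb R^m$. There is a ball $\Omega$ for which the following statements hold.*

(i) *There is a structure satisfying Assumptions 1–3 such that, for all sufficiently small $\sigma>0$, every constant cone model on $\mathcal Y_\sigma(\Omega)$ has at least $\sigma^{-a/5}$ criteria. In particular, it has no constant cone model on $\mathcal Y_0(\Omega)$.*

(ii) *There is a structure satisfying Assumptions 1 and 3, with $W$ Hölder continuous of every exponent $\alpha<1$, that has no constant cone model on $\mathcal Y_\sigma(\Omega)$ for any $\sigma\ge0$.*

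*Proof* Use linear coordinates $(t,s,\xi)\in\mathbb R\times\mathbb R^{m-1-a}\times\mathbb R^a$, where $t=\langle e,y\rangle/m$ and $(s,\xi)$ are orthonormal coordinates of the projection onto $e^\perp$, divided by $2m$. If $\|\nabla G\|\le2$, then the gradient of $t+G(s,\xi)$ with respect to $y$ lies in the unit simplex.

*Step 1: The structure.* For every sufficiently large integer $\nu$, let $\delta_\nu=2^{-\nu}$, and let $I_\nu$ be an index set of size $n_\nu=\lceil\delta_\nu^{-9a/10}\rceil$. These sets are taken to be disjoint. The unit sphere of the $s$-space has dimension at least $a$ and contains disjoint caps with radii proportional to $\nu^{-2}$. Hence unit vectors $\theta_j$, $j\in\bigcup_\nu I_\nu$, can be chosen so that each $\theta_j$ with $j\in I_\nu$ has distance at least $2\delta_\nu$ from all the others. Then
$$1-\langle\theta_i,\theta_j\rangle\ge\delta_\nu^2+\delta_{\nu'}^2\qquad(j\in I_\nu,\ i\in I_{\nu'},\ i\ne j). \tag{15}$$

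For each $\nu$, choose points $\zeta_l\in\mathbb R^a$, $l\in I_\nu$, with norms at most $1/4$ and mutual distances at least $2\delta_\nu$. Choose signs $\pi_{jl}$, $j,l\in I_\nu$, as in the theorem of Alon et al. Let $\omega$ be a smooth function supported in the unit ball of $\mathbb R^a$ with $\omega(0)=1$. Put $G_0(\xi)=\frac12\sqrt{1+\|\xi\|^2}$ and
$$G_j(\xi)=G_0(\xi)+2\mu\delta_\nu^2\sum_{l\in I_\nu}\pi_{jl}\,\omega\Big(\frac{\xi-\zeta_l}{\delta_\nu}\Big),\qquad j\in I_\nu .$$
For a small $\mu>0$ that is independent of $\nu$, all $G_j$ are convex, with gradients and Hessians of norm at most $1$. Given parameters $0<\varepsilon_\nu\le\delta_\nu^2$ and $0<R_\nu\le1$, define
$$f_j=t+\langle\theta_j,s\rangle+\varepsilon_\nu R_\nu G_j(\xi/R_\nu),\qquad j\in I_\nu .$$

Let $\mathcal F$ consist of all $f_j$ and of the linear functions $t+\langle u,(s,\xi)\rangle$ with $\|u\|\le1/4$, and define $\mathcal D$ by (13). All gradients lie in the unit simplex, and those of the linear functions span $\mathbb R^m$. Thus Assumption 1 holds, with
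$$\varphi(y,d)=\inf_{f\in\mathcal F}\langle\nabla f(y),d\rangle .$$
Assumption 3 holds by Example 2. For $0<\alpha\le1$, the $\alpha$-Hölder constant of $\nabla f_j$ is at most a fixed multiple of $\varepsilon_\nu R_\nu^{-\alpha}$.

For (i), take $\varepsilon_\nu=\delta_\nu^2$ and $R_\nu=1$, so that Assumption 2 holds. For (ii), take $\varepsilon_\nu=\delta_\nu^\nu$ and $R_\nu=\delta_\nu^{\nu+3}$, so that $\varepsilon_\nu R_\nu^{-\alpha}$ is bounded for each $\alpha<1$. In both cases $\varphi$ is continuous.

*Step 2: Forced comparisons.* Fix $\nu$, omit it from $\delta$, $\varepsilon$ and $R$, and put $b=\mu\varepsilon\delta^2R$. For $j,l\in I_\nu$, define three points by the conditions
$$\begin{aligned}
p^l&:\quad s=0, &&\xi=R\zeta_l, &&t=-\varepsilon RG_0(\zeta_l),\\
y^j&:\quad s=-R\theta_j, &&\xi=0, &&f_j=-b,\\
x^j&:\quad s=R\theta_j, &&\xi=0, &&f_j=b .
\end{aligned}$$
Then $f_j(p^l)=2\pi_{jl}b$. If $\pi_{jl}=-1$, join $y^j$ to $p^l$, and if $\pi_{jl}=1$, join $p^l$ to $x^j$. In both cases use the curve on $[0,1]$ along which $s$, $\xi$ and $f_j$ are affine, so that $s'=R\theta_j$, $\|\xi'\|\le R/4$ and $f_j'=-b$. For $i\in I_{\nu'}$ with $i\ne j$, inequality (15) gives
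$$(f_i-f_j)'\le R(\langle\theta_i,\theta_j\rangle-1)+(\delta_\nu^2+\delta_{\nu'}^2)R/4\le0 .$$
For a linear member $f$ of $\mathcal F$, likewise $(f-f_j)'\le5R/16-R+R/4<0$. Every member of $\mathcal F$ therefore decreases at rate at least $b$, and the curve is improving.

Since $f_j$ is affine on $\{\xi=0\}$, also $\varphi(y^j,y^j-x^j)\le-2b$, while $\|x^j-y^j\|$ is at most a fixed multiple of $R$. All these curves and their translates by $-be$, for all $\nu$, lie in the interior of one ball $\Omega$. Lemma 2 now gives a constant $\mu'>0$, independent of $\nu$, with the following property. If
$$\sigma\le\mu'\varepsilon_\nu\delta_\nu^2/R_\nu, \tag{16}$$
then every closed preorder that rationalizes $\mathcal D$ on $\mathcal Y_\sigma(\Omega)$ satisfies
$$x^j\not\preceq y^j,\qquad p^l\preceq y^j\ \text{ if }\pi_{jl}=-1,\qquad x^j\preceq p^l\ \text{ if }\pi_{jl}=1 . \tag{17}$$

*Step 3: The number of criteria.* Let $(\Phi,K)$ be a constant cone model on $\mathcal Y_\sigma(\Omega)$ with $n$ criteria, and let (16) hold. Since $\Phi(y^j)-\Phi(x^j)\notin K$, there are $v^j\in K^+$ and $\beta_j\in\mathbb R$ with
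$$\langle v^j,\Phi(y^j)\rangle<\beta_j<\langle v^j,\Phi(x^j)\rangle .$$
By (17), the matrix with entries $\langle v^j,\Phi(p^l)\rangle-\beta_j$ has the signs $\pi_{jl}$. Its rank is at most $n+1$, so $n+1\ge n_\nu/32$.

In case (i), condition (16) reads $\sigma\le\mu'\delta_\nu^4$. The largest admissible $\nu$ shows that $n+1$ is at least a fixed positive multiple of $\sigma^{-9a/40}$. Hence $n\ge\sigma^{-a/5}$ for small $\sigma$. A model on $\mathcal Y_0(\Omega)$ would be a model for every $\sigma>0$, so none exists. In case (ii), condition (16) reads $\sigma\le\mu'/\delta_\nu$. It holds for all large $\nu$, so no finite $n$ is possible. □

## 6 Conclusion

This paper compares variable and constant convex cones when the criteria may be changed. For locally Lipschitz structures of closed, convex and pointed cones that contain the Pareto cone, and for problems with a given compact region and positive modulus of convexity, path consistency decides the comparison. If it fails, then some such class of problems has nondominated sets that no closed transitive preference explains. If it holds, then every such class is solved exactly by one constant convex cone in finitely many polynomial criteria. What the variable description can still offer is economy, since Theorem 3 shows that the number of new criteria may have to be very large.

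Several questions remain. The cone $K$ is specified through its generators, the transformed problem need not be convex, and no efficient algorithm is claimed. The best exponent in the number of criteria lies between $(\lfloor m/2\rfloor-1)/5$ and $m$ for $m\ge4$, and Theorem 3 does not cover $m\le3$. Finally, it is not decided here whether one model can serve the ideal-symmetric cones on the whole open orthant in every dimension.
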